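# The Exact Price of Communication in Federated Zeroth-Order Optimization of Gaussian Process Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated zeroth-order optimization spends two resources, function queries and communication. Shu, Lin, Dai and Low (2023) model the clients' objectives as Gaussian process samples and exchange gradient surrogates to save both. We ask what the best protocol achieves in this model when both resources are scarce. We answer with the exact leading constant, for independent samples from the squared exponential kernel and *every* fixed communication pattern $\mathcal P$. With $N$ clients, $n$ noisy queries each and dimension $d\ge4Nn$, the optimal expected decrease of the global objective is
$$(1+o(1))\sqrt{c_\sigma A(\mathcal P)\,n/N}.$$
Here $c_\sigma$ depends only on the noise, and $A(\mathcal P)\le1$ is the value of an explicit random marking problem on the pattern. The upper bound holds in all dimensions, even if clients exchange their raw data. It is attained without surrogates or gradient correction. With $R$ server rounds, $A=(1-1/N)^{N-1}$ for $R=1$, and $A=1$ exactly when $R\ge N$. As $N\to\infty$, $A$ tends to $a_R$, where $a_0=0$ and $a_R=e^{a_{R-1}-1}$.

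## 1 Introduction

In federated *zeroth-order optimization* (ZOO), several clients minimize the average of their objectives, and each can only evaluate its own. The FZooS algorithm of Shu et al. [1] treats every objective as a sample of a *Gaussian process* (GP). A client estimates its gradient from its past queries [2] and sends the server a surrogate of its whole gradient field. It then corrects its local steps with the averaged surrogate. The analysis in [1] compares upper bounds for this method with those for finite-difference methods [3, 4].

A prior on the objectives allows a sharper question, because it gives each budget a well-defined optimal value. *How much can any protocol gain from $n$ queries per client and a given amount of communication?* In particular, how much can be gained by transferring surrogates?

To answer this, we describe communication by a partial order (Sec. 3) and give a simple algorithm that spends each query on a new direction (Sec. 4). We then prove that this algorithm is asymptotically optimal for every partial order when the dimension is large (Sec. 5). The main result is the formula for the communication factor $A(\mathcal P)$, whose upper bound assumes nothing about the form of the protocol. Lastly, we evaluate the formula for server rounds (Sec. 6). With many clients, no use of local updates, surrogates or correction improves on a minibatch finite-difference method in the leading constant.

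## 2 Problem Setup and Notations

The goal is to minimize $F=\frac1N\sum_{i\in[N]}f_i$ over $[0,1]^d$. The $f_i$ are independent samples from $\mathcal{GP}(0,k)$ with $k(x,y)=e^{-\|x-y\|^2/2}$, the kernel used in the experiments of [1]. We omit the condition $|f_i|\le1$ of [1], which a GP sample need not satisfy. A query by client $i$ at $x$ returns $f_i(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Each client makes at most $n$ queries.

The *gain* of a protocol with output $X$ is $\mathbb E[-F(X)]$, its expected improvement over any fixed point. Maximizing the gain is equivalent to minimizing $\mathbb E[F(X)-\min F]$.

Let $c_\sigma$ be the unique solution in $(0,1]$ of
$$(1+\sigma^2)\,c=e^{c-1}.\tag{1}$$
Thus $c_0=1$, and $c_\sigma\sim1/(e\sigma^2)$ for large $\sigma$. We write $\circ$ for the entrywise matrix product and $P_V$ for the orthogonal projection onto $V$.

## 3 Framework and Challenges

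### 3.1 Communication Patterns

We use a version of the graph oracle model of [5]. A *pattern* is a finite partially ordered set $\mathcal P$ of *sessions*. It is partitioned into nonempty chains $\mathcal P_1,\dots,\mathcal P_N$, one for each client.

In session $v\in\mathcal P_i$, client $i$ queries $f_i$ sequentially. It knows a shared random seed, its observations so far, and all queries and observations of the sessions $v'\prec v$. It may divide its budget among its sessions adaptively. The output $X$ is any measurable function of all the data and the seed.

The pattern of $R$ *server rounds* has sessions $(r,i)\in[R]\times[N]$, with $(r,i)\prec(r',i')$ exactly when $r<r'$. Since raw data may be sent, this includes FZooS with any number of random features and any correction length. Its optional second exchange counts as another round.

### 3.2 The Two Sources of Loss

This subsection gives intuition and defines the quantities in our theorems.

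**Challenge of Query Efficiency.** A probe close to the current point is dominated by noise, and a distant one by nonlinearity. At the best distance, $Q$ probes followed by a step of squared length $\delta$ gain about $\sqrt{c_\sigma Q\delta}$ when $\delta$ is small.

**Challenge of Communication Efficiency.** That gain is eroded by every displacement the client did not know about. An orthogonal displacement of squared length $\Delta$ multiplies the squared gain by $e^{-\Delta}$. Writing $1-p_v=e^{-\Delta_v}$ for the displacement made in session $v$ leads to
$$w_v(p)\triangleq p_v\prod_{v'\not\preceq v}(1-p_{v'}),\qquad p\in[0,1]^{\mathcal P}.$$
If each session is marked independently with probability $p_v$, then $w_v(p)$ is the probability that $v$ is the greatest element of the marked set. For $m\in[0,\infty)^{\mathcal P}$, define
$$\Phi(m)\triangleq\max_p\sum_v\sqrt{m_vw_v(p)},\qquad A(\mathcal P)\triangleq\frac1N\max_p\Bigg(\sum_{i\in[N]}\sqrt{\sum_{v\in\mathcal P_i}w_v(p)}\Bigg)^2.$$
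The Cauchy–Schwarz inequality and its equality case give
$$\max\Big\{\Phi(m):\sum_{v\in\mathcal P_i}m_v\le n\text{ for all }i\Big\}=\sqrt{NnA(\mathcal P)}.\tag{2}$$

## 4 The FedFresh Algorithm

Choose $p\in[0,1)^{\mathcal P}$, session budgets $n_v$, and a probe radius $\lambda\in(0,1]$. Replace each session $v$ by a chain of $T$ *steps*. For each step $b$ of $v$, put
$$\delta_b=-\frac{\ln(1-p_v)}T,\qquad \omega_b=\delta_b\exp\Big(-\sum_{b'\not\prec b}\delta_{b'}\Big),\qquad Q_b=\Big\lfloor\frac{n_v\omega_b}{\sum_{b'\in v}\omega_{b'}}\Big\rfloor.\tag{3}$$
The sum in the exponent includes $b'=b$, and $Q_b=0$ if $p_v=0$. Take $T$ large enough that all $\delta_b\le1$.

Step $b$ owns $Q_b$ unit vectors $\mathbf e_{b,j}$. Each has four entries equal to $1/2$, and all supports are disjoint. This is possible when $d\ge4Nn$. Let $x_0$ be the center of the cube.

> **Algorithm 1 (FedFresh).** In step $b$, its client does the following.
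> 1. Set $x_b=x_0+\sum_{b'\prec b}s_{b'}$.
> 2. Query $x_b+\lambda\mathbf e_{b,j}$ for $j\in[Q_b]$, and subtract the mean answer to obtain $Y_b\in\mathbb R^{Q_b}$.
> 3. Set $s_b=-\sqrt{\delta_b}\sum_jY_{b,j}\mathbf e_{b,j}/\|Y_b\|$, or $s_b=0$ if $Q_b\le1$.
>
> The output is $X=x_0+\sum_bs_b$.

No coordinate moves by more than $1/2$, so all points lie in the cube. With server rounds, each client uploads its displacement and the server broadcasts their sum.

## 5 Theoretical Analysis

### 5.1 Gradient Uncertainty Analysis

We first identify $c_\sigma$ in terms of the posterior gradient covariance on which [1, 2] are based (proof in Appx. C.1).

**Theorem 1.** *Let $\sigma>0$ and $x\in\mathbb R^d$. After any $n$ queries, the posterior covariance of $\nabla f_i(x)$ has trace at least $d-c_\sigma n$. If $n\le d$, some $n$ queries in $\mathbb R^d$ make the trace at most $d-c_\sigma(n-1)$.*

So, for $n\le d$, the total uncertainty can decrease only linearly. The convergence theorem of [1] assumes that every query contracts the operator norm of this covariance, by a factor whose average over clients is $\rho<1$. For this kernel and $d\ge2$ one has $\rho=1$, because the first query subtracts a matrix of rank at most one from the identity.

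### 5.2 Optimality Analysis

Let $\mathsf G$ be the supremum of the gain over all protocols.

**Theorem 2.** *Fix $\mathcal P$ and $\sigma\ge0$, and let $n\to\infty$. The upper bounds below hold uniformly over all $d\ge1$, even on the domain $\mathbb R^d$. The lower bounds hold uniformly over $d\ge4Nn$ and are attained by Algorithm 1.*

*(i) The optimal gain is*
$$\mathsf G=\Big(\sqrt{c_\sigma A(\mathcal P)}+o(1)\Big)\sqrt{n/N}.$$

*(ii) If session $v$ is further limited to $n_v$ queries, where $\sum_{v\in\mathcal P_i}n_v\le n$, then*
$$\sqrt{c_\sigma}\,\Phi\big((n_v)_v\big)-o(\sqrt n)\ \le\ N\mathsf G\ \le\ \frac{\Phi\big((n_v)_v\big)}{\sqrt{1+\sigma^2}}+o(\sqrt n),$$
*uniformly in the limits $n_v$. The two sides agree when $\sigma=0$.*

*(iii) Even with communication after every query, the gain is at most $(1+o(1))\sqrt{c_\sigma n/N}$.*

The proof is in Appx. C.2–C.5. By (i) and (iii), $n$ queries under the pattern $\mathcal P$ are worth exactly $A(\mathcal P)n$ queries under free communication, to leading order. This exchange rate does not depend on the noise.

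The upper bound is the main difficulty, since a general protocol has no iterates and need not make orthogonal moves. We recover both from its output. For each downward closed part $I$ of the computation, we resample everything outside $I$ and obtain a subspace of bounded dimension. A number $q_I\in[0,1]$ measures how well that subspace predicts $X$. Three facts then give the bound.

- **(a)** A session is useful only through the increase of $q$ that it causes.
- **(b)** Independence between concurrent sessions forces $q_Iq_J\le q_{I\cup J}q_{I\cap J}$, up to a small error.
- **(c)** The increments of any such function $q$ are dominated by $w_v(p)$ for some $p$.

## 6 Examples

The proofs for this section are in Appx. D.

**Corollary 1.** *We have $A(\mathcal P)\le1$, with equality exactly when some chain in $\mathcal P$ contains a session of every client.*

For server rounds with $N\ge2$, write $A_{N,R}$ for $A(\mathcal P)$. Define $a_0=a_{N,0}=0$ and
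$$a_R=e^{a_{R-1}-1},\qquad a_{N,R}=\Big(\frac{N-1}{N-a_{N,R-1}}\Big)^{N-1}.$$

**Corollary 2.**

*(i) $A_{N,1}=(1-1/N)^{N-1}$, and $A_{N,R}=1$ exactly when $R\ge N$.*

*(ii) $A_{N,R}\ge a_{N,R}\ge a_R$, and $A_{N,R}\to a_R$ as $N\to\infty$. Moreover, $1-a_R\sim2/R$.*

*(iii) For every $N$ and $d\ge4n$, gain $(\sqrt{c_\sigma a_R}-o(1))\sqrt{n/N}$ is achievable with no local updates, all clients querying the same points.*

Thus, when $d\ge4n$ and we let first $n$ and then $N$ grow, the advantage of any protocol over this minibatch method vanishes.

Reaching $A=1$ in $N$ rounds requires the clients to take turns. When elapsed time matters, one uses a *synchronous* protocol: every client makes at most $n_r$ queries in round $r$, where the $n_r$ are chosen in advance and sum to $n$.

**Corollary 3.** *For $\sigma=0$ and $d\ge4Nn$, the optimal synchronous gain is $(\sqrt{a_{N,R}}+o(1))\sqrt{n/N}$. As $R\to\infty$, $1-a_{N,R}\sim2(N-1)/(NR)$. For two clients, $a_{2,R}=R/(R+1)$, and the schedule $n_r\propto r$ is optimal.*

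| $a_{N,R}$ | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|
| $N=2$ | 0.500 | 0.667 | 0.750 |
| $N=5$ | 0.410 | 0.577 | 0.669 |
| $N\to\infty$ | 0.368 | 0.531 | 0.626 |

## 7 Conclusion and Discussion

We determined the optimal trade-off between queries and communication for independent GP clients in high dimension. Noise and communication enter as separate explicit factors, and exchanging displacements is as good as exchanging all data.

The result has four limitations. Firstly, it is asymptotic for a fixed pattern, and the proof gives no useful rate. Secondly, the upper bound is matched only when the budget is small relative to $d$, so we make no claim about the value of surrogates when $n\gg d$. Thirdly, with noise and prescribed session budgets, Theorem 2(ii) leaves a factor of at most $\sqrt e$. Lastly, other kernels and correlated clients are not covered.

## Appendix A Related Work

**Communication Lower Bounds.** The bounds in [5, 6, 7] concern worst-case convex problems. Rounds of function queries are studied in [8, 9]. These works give rates, up to constants or logarithms. For a general graph, the bounds of [5] depend only on its depth and size and need not be tight. Theorem 2 concerns one particular prior, but it gives the leading constant for every pattern. Corollary 2 is a sharp zeroth-order counterpart of the comparison between minibatch and local SGD in [7].

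**GP Gradient Estimation.** Müller et al. [10] choose queries to minimize the trace in Theorem 1. Wu et al. [11, Lemma 4] bound its minimum using central differences. For $2d$ queries their bound is $d(1-c_\sigma)$, so the constant $c_\sigma$ already appears there, written with the Lambert function. For fixed $d$ and many queries, [12] determines the decay up to logarithms. Theorem 1 determines the minimum to within $1$ for $n\le d$.

**Random Functions and Borrowed Ideas.** Benning and Döring [13] show that gradient span methods make deterministic progress on high-dimensional GPs. Building a solution from orthogonal increments goes back to Subag [14], and [15] proves matching limits for Lipschitz algorithms on spin glasses. Our Lemma C.4 combines ghost samples and Maurey's empirical method with the energy increment argument of regularity lemmas [16]. The expression $w_v(p)$ is known in another subject: for an antichain it is the success probability of slotted ALOHA [17], and the numbers $a_R$ arise for ALOHA with several power levels [18].

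## Appendix B Tensor Features

Let $\mathcal H=\bigoplus_{l\ge0}(\mathbb R^d)^{\otimes l}$ and $\phi(x)=e^{-\|x\|^2/2}(x^{\otimes l}/\sqrt{l!})_{l\ge0}$. Then $\langle\phi(x),\phi(y)\rangle=k(x,y)$, and $\phi$ is $1$-Lipschitz.

For a subspace $V\subseteq\mathbb R^d$, write $x=x^\parallel+x^\perp$ with $x^\parallel=P_Vx$. Let $\Pi_j^V$ project onto the closed span of the elementary tensors that have exactly $j$ factors in $V^\perp$ and all others in $V$. The binomial theorem gives
$$\langle\Pi_j^V\phi(x),\phi(y)\rangle=k(x^\parallel,y^\parallel)\,e^{-(\|x^\perp\|^2+\|y^\perp\|^2)/2}\,\frac{\langle x^\perp,y^\perp\rangle^j}{j!},\tag{4}$$
$$\Pi_0^V\phi(x)=e^{-\|x^\perp\|^2/2}\phi(x^\parallel),\qquad\Pi_1^V\phi(x)=e^{-\|x^\perp\|^2/2}\,\partial_{x^\perp}\phi(x^\parallel).\tag{5}$$
Here $\partial_y$ is the directional derivative, which is linear in $y$.

## Appendix C Theoretical Analyses

### C.1 Proof of Theorem 1

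We use Oppenheim's inequality [19]: if $M$ and $H$ are positive semidefinite, then $\det(M\circ H)\ge\det M\prod_tH_{tt}$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal.

**Lemma C.1.** *Let $h,\epsilon>0$ and $\theta=\epsilon/(1+h+\epsilon)$ satisfy $h^2\le3\theta/4$. Let $C$ be an $n\times n$ correlation matrix, and let $H\succeq0$ have all $H_{tt}\ge h$. Then*
$$\operatorname{tr}\big[C(C+C\circ H+\epsilon\mathbf I)^{-1}\big]\le\frac n{1+h+\epsilon}.$$

*Proof.* Write $H=hD\hat HD$, where $D\succeq\mathbf I$ is diagonal and $\hat H$ is a correlation matrix. Put $\hat Y=C\circ\hat H$. The matrix $D\hat YD$ has the same spectrum as $\hat Y^{1/2}D^2\hat Y^{1/2}\succeq\hat Y$. Hence $C\circ H\succeq hY$ for some orthogonal conjugate $Y$ of $\hat Y$. Set $\beta=h/(1+h)$ and
$$\tilde C=(1-\theta)C+\theta\mathbf I,\qquad\tilde Y=(1-\theta)Y+\theta\mathbf I,\qquad S=(1-\beta)\tilde C+\beta\tilde Y=\frac{C+hY+\epsilon\mathbf I}{1+h+\epsilon}.$$
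It suffices to prove $\operatorname{tr}CS^{-1}\le n$.

Let $\ell_j$, $\nu_j$ and $s_j$ be the increasingly ordered eigenvalues of $\tilde C^{-1}\tilde Y$, $\tilde C^{-1}S$ and $S$. Then $\nu_j=1-\beta+\beta\ell_j$. We record three facts.

- Since $\tilde Y$ is conjugate to $\tilde C\circ\hat H$, Oppenheim's inequality gives $\sum_j\ln\ell_j\ge0$.
- Since $\tilde C\succeq\theta\mathbf I$, we have $s_j\ge\theta\nu_j$.
- Since $\operatorname{tr}S=n$, we have $\operatorname{tr}S^{-1}-n=\sum_j(s_j-1)^2/s_j$.

The function $(s-1)_+^2/s$ is nondecreasing, so
$$(1-\theta)(n-\operatorname{tr}CS^{-1})=\sum_j\Big(1-\frac1{\nu_j}\Big)+\theta(\operatorname{tr}S^{-1}-n)\ge\sum_jg(\nu_j),$$
where, for $\nu=1-\beta+\beta\ell$ with $\ell>0$,
$$g(\nu)=1-\frac1\nu+\frac{(\theta\nu-1)_+^2}{\nu}-\beta\ln\ell.$$

It remains to show $g\ge0$. The function tends to $+\infty$ at both ends of its domain, and $g'(\nu)=\max(\nu^{-2},\theta^2)-1/\ell$. So it is enough to check the critical points.

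A critical point with $\nu\le1/\theta$ has $\ell=\nu^2$, which means $\nu\in\{1,1/h\}$. We have $g(1)=0$. On $[1,1/h]$ we have $\ell\ge\nu^2$, so $g'\ge0$ there and $g(1/h)\ge0$.

A critical point with $\nu>1/\theta$ has $\ell=\theta^{-2}$. There,
$$g=(1-\beta)(1-\theta)^2-2\beta(\theta-1-\ln\theta)=(1-\beta)(1-\theta)^2\Big[1-h\int_0^1\frac{2t\,dt}{1-(1-\theta)t}\Big].$$
By Cauchy–Schwarz, the integral is at most $\sqrt{4/(3\theta)}\le1/h$. ∎

Theorem 2 needs the following strengthening of Theorem 1, which handles gradients at all points of a subspace at once.

**Lemma C.2.** *Let $\sigma>0$. For points $x_1,\dots,x_n$ and a subspace $V$, let $\mathbf K=[k(x_s,x_t)]$ and $\mathbf K_1=[\langle\Pi_1^V\phi(x_s),\phi(x_t)\rangle]$. Then*
$$\operatorname{tr}\big[\mathbf K_1(\mathbf K+\sigma^2\mathbf I)^{-1}\big]\le c_\sigma n.$$

*Proof.* Write $c=c_\sigma<1$. The case $V=\mathbb R^d$ is trivial. Otherwise we may assume, by continuity, that every $r_t=\|x_t^\perp\|^2$ is positive. Let $G=[\langle x_s^\perp,x_t^\perp\rangle]$ and $H_0=\sum_{j\ge2}G^{\circ(j-1)}/j!$. By (4), $\mathbf K\succeq\mathbf K_1+\mathbf K_1\circ H_0$, and $\mathbf K_1$ has diagonal entries $r_te^{-r_t}$.

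Rescale $\mathbf K_1$ to a correlation matrix $C$. The trace is then at most $\operatorname{tr}[C(C+C\circ H+\epsilon\mathbf I)^{-1}]$, where
$$\epsilon=e\sigma^2,\qquad H=H_0+\operatorname{diag}(\sigma^2e^{r_t}/r_t-\epsilon)\succeq0.$$
By (1) and the inequality $e^y\ge1+y$,
$$1+H_{tt}+\epsilon=\frac{(1+\sigma^2)e^{r_t}-1}{r_t}=\frac{e^{r_t+c-1}-c}{c\,r_t}\ge\frac1c.$$
So Lemma C.1 with $h=1/c-1-\epsilon$ gives the claim, once we check its hypothesis.

By (1), $\theta=e^c-ec$ and $h=h(c)>0$, where
$$h(t)=e-1-\frac{e^t-1}t=\int_t^1\kappa,\qquad\kappa(t)=\int_0^1se^{st}\,ds.$$
Since $\kappa\le\kappa(1)=1$ on $[0,1]$, we have $h(t)\le1-t$. Chebyshev's integral inequality, applied to the increasing function $se^s$ and the decreasing function $e^{-s(1-t)}$, gives $\kappa(t)\le(1-e^{t-1})/(1-t)$. Therefore
$$h(c)^2=2\int_c^1h(t)\kappa(t)\,dt\le2\int_c^1(1-e^{t-1})\,dt=\frac{2\theta}e<\frac{3\theta}4.\qquad∎$$

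*Proof of Theorem 1.* Translate $x$ to $0$ and take $V=\{0\}$. Since $\operatorname{Cov}(\nabla f_i(0),f_i(y))=ye^{-\|y\|^2/2}$, the posterior trace is $d-\operatorname{tr}[\mathbf K_1(\mathbf K+\sigma^2\mathbf I)^{-1}]$. Lemma C.2 gives the lower bound.

Now take $n$ orthogonal points of norm $\lambda$. Then $\mathbf K_1=\lambda^2e^{-\lambda^2}\mathbf I$ and $\mathbf K=(1-e^{-\lambda^2})\mathbf I+e^{-\lambda^2}\mathbf 1\mathbf 1^\top$. The trace falls by at least $(n-1)c(\lambda)$, where
$$c(\lambda)\triangleq\frac{\lambda^2e^{-\lambda^2}}{1-e^{-\lambda^2}+\sigma^2}.$$
By (1), $c(\lambda)=c_\sigma$ at $\lambda^2=1-c_\sigma$. ∎

### C.2 Gain of Algorithm 1

**Lemma C.3.** *Run Algorithm 1 with any $\delta_b\in[0,1]$ and $Q_b\le n$, and define $\omega_b$ as in (3). Then*
$$N\,\mathbb E[-F(X)]\ge\sum_b\sqrt{c(\lambda)\,\omega_b}\,\Big(\sqrt{Q_b}-2-\sqrt{2\ln(2n)}\Big).$$

*Proof.* Process the steps in a linear extension of their order, conditioning only on the centered vectors $Y_b$. These determine all the queries and the output. If $y$ is an earlier query point, then $k(x_b+\lambda\mathbf e_{b,j},y)$ does not depend on $j$. So the centered measurements of step $b$ are orthogonal to all earlier measurements. Given the past,
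$$Y_b\sim\mathcal N\big(0,\tau^2(\mathbf I-\mathbf 1\mathbf 1^\top/Q_b)\big),\qquad\tau^2=1-e^{-\lambda^2}+\sigma^2,$$
and the step adds $\tau^{-2}\sum_jY_{b,j}\,k(x_b+\lambda\mathbf e_{b,j},\cdot)$ to its client's posterior mean.

Steps with $Q_b\le1$ contribute zero, which satisfies the claimed bound. For the other steps, let $\alpha=\lambda\sqrt{\delta_b}\le1$. Since $\sum_jY_{b,j}=0$, the contribution to the posterior mean of $-NF(X)$ is
$$\tau^{-2}e^{-\lambda^2/2}\,k(x_b,X)\sum_jY_{b,j}\big(1-e^{-\alpha Y_{b,j}/\|Y_b\|}\big).$$
The sum is nonnegative. It is also at least $\alpha(\|Y_b\|-\|Y_b\|_\infty)$, because $y(1-e^{-\alpha y})\ge\alpha y^2-\alpha^2|y|^3/2$ for all real $y$.

The displacements are orthogonal, so $\delta_b\,k(x_b,X)^2\ge\omega_b$. Finally, $\mathbb E\|Y_b\|\ge\tau(\sqrt{Q_b}-2)$ and $\mathbb E\|Y_b\|_\infty\le\tau\sqrt{2\ln(2n)}$. ∎

### C.3 A Regularity Lemma for the Output

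An *ideal* of a finite partially ordered set $\mathcal B$ is a downward closed subset. Let $\mathcal I$ be the set of ideals. Let $z=(z_b)_{b\in\mathcal B}$ have independent components, and let $X=X(z)\in\mathbb R^d$ be any measurable function. We call independent copies of $z$ *ghosts*. Let $\mathcal F_I$ be generated by $z_I=(z_b)_{b\in I}$ and all the ghosts.

**Lemma C.4.** *For every $\eta>0$ there are constants $B$ and $s$, depending only on $\eta$ and $\mathcal B$, with the following property. There are $\mathcal F_I$-measurable lists $\Lambda_I$ of at most $s$ points, increasing in $I\in\mathcal I$, such that the quantities*
$$V_I=\operatorname{span}\Lambda_I,\qquad\chi_I=\mathbb 1\{\operatorname{dist}(X,\Lambda_I)\le B\},\qquad\psi_I=\chi_I\Pi_0^{V_I}\phi(X),$$
$$q_I=\|\psi_I\|^2=\chi_I\,e^{-\operatorname{dist}(X,V_I)^2}$$
*satisfy, for all $I,J\in\mathcal I$:*

*(a) $\mathbb E\big\|\mathbb E[\phi(X)-\psi_I\mid\mathcal F_I]\big\|^2\le\eta$;*

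*(b) $\mathbb E\,(q_Iq_J-q_{I\cup J}\,q_{I\cap J})_+\le\eta$.*

*Proof.* **Construction.** We build lists at levels $j=0,\dots,j_*$, where $j_*=\lceil4|\mathcal I|/\eta\rceil$. Level $j$ uses $2L_j$ new ghosts and the radius $B_j=3^jB_0$. Regard the entries of a list as functions of $z$, with the ghosts as parameters.

Start from the one-entry list $\Lambda_{\mathcal B}^{-1}=(X)$. Let $\Lambda_I^j$ consist of all the points
$$g(z_O,\tilde z_{\mathcal B\setminus O}),$$
where $g\in\Lambda_{\mathcal B}^{j-1}$, $O\subseteq I$ is an ideal, and $\tilde z$ is a ghost of level $j$. This list is $\mathcal F_I$-measurable and increases with $I$. It also increases with $j$, because an entry that depends only on $z_I$ is reproduced by taking $O=I$. Its length is bounded by a constant $s_j$ determined by $|\mathcal I|$ and $L_0,\dots,L_j$.

Define $V_I^j,\chi_I^j,\psi_I^j,q_I^j$ using the radius $B_j$. Then $q_I^j$ is nondecreasing in both $I$ and $j$.

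**Property (a) at every level.** With $\Pi=\Pi_0^{V_I^j}$, write
$$\phi(X)-\psi_I^j=(1-\Pi)\phi(X)+(1-\chi_I^j)\Pi\phi(X).$$
The list contains resamples $X^1,\dots,X^{L_0}$ of $X$ that are independent given $z_I$. The operator $1-\Pi$ annihilates the average of the $\phi(X^l)$. This average is within mean square distance $1/L_0$ of $\mathbb E[\phi(X)\mid\mathcal F_I]$. So the conditional mean of the first term has expected squared norm at most $1/L_0$.

Let $X'$ be one more resample, independent of the ghosts. The conditional mean of the second term has expected squared norm at most
$$\mathbb E\big[(1-\chi_I^j)\,k(X,X')\big]\le e^{-B_0^2/2}+1/L_0.$$
Indeed, by exchangeability, the probability that $X'$ is within $B_0$ of $X$ while no $X^l$ is so close is at most $1/L_0$. Choosing $B_0$ and $L_0$ large gives (a).

**Property (b) across two levels.** Fix $I,J,j$, and put $O=I\cap J$ and $L=L_{j+1}$. Let $\Lambda^{[l]}$ be the list $\Lambda_I^j$ evaluated at $(z_O,\tilde z^l_{\mathcal B\setminus O})$, where $\tilde z^1,\dots,\tilde z^{2L}$ are the ghosts of level $j+1$. These lists are contained in $\Lambda_O^{j+1}$. Given $z_J$ and the ghosts of levels at most $j$, the lists $\Lambda_I^j,\Lambda^{[1]},\dots,\Lambda^{[2L]}$ are i.i.d.

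Apply exchangeability to each entry of $\Lambda_J^j$. Outside an event $\mathcal E$ of probability at most $s_j/L$, every entry of $\Lambda_J^j$ within $2B_j$ of $\Lambda_I^j$ is also within $2B_j$ of $\Lambda'=\bigcup_{l\le L}\Lambda^{[l]}$.

Let $\Gamma'$ and $\Gamma$ project onto the orthogonal complements of $\operatorname{span}\Lambda'$ and $V_O^{j+1}$, so that $\Gamma\Gamma'=\Gamma$. Let $P_1$ and $P_2$ project onto $\Gamma'V_I^j$ and $\Gamma'V_J^j$. They are independent given $\mathcal F_O$. Call their conditional means $\bar P_1$ and $\bar P_2$.

Condition on $z_O$, the ghosts of levels at most $j$, and $\tilde z^1,\dots,\tilde z^L$. The projections onto $\Gamma'\operatorname{span}\Lambda^{[l]}$ for $L<l\le2L$ are then i.i.d. with mean $\bar P_1$. They have rank at most $s_j$, and $\Gamma$ annihilates each of them. Hence $\mathbb E\|\Gamma\bar P_1\|_F^2\le s_j/L$, and
$$\mathbb E\|P_1\Gamma P_2\|_F^2=\mathbb E\operatorname{tr}(\Gamma\bar P_1\Gamma\bar P_2)\le\sqrt{s_j}\;\mathbb E\|\Gamma\bar P_1\|_F\le s_j/\sqrt L.\tag{6}$$

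Suppose now that $\chi_I^j=\chi_J^j=1$ and that $\mathcal E$ does not occur. Then $\operatorname{dist}(X,\Lambda')\le3B_j$, so $\chi_O^{j+1}=\chi_{I\cup J}^{j+1}=1$. Let $y_1$ and $y_2$ be the projections of $X$ onto $V_I^j$ and $V_J^j$. Both are within $B_j$ of $X$, so $\|\Gamma'y_1\|,\|\Gamma'y_2\|\le4B_j$. It follows that
$$|\langle\Gamma y_1,\Gamma y_2\rangle|\le16B_j^2\,\|P_1\Gamma P_2\|_F.$$
Since $V_{I\cup J}^{j+1}$ contains $V_O^{j+1}$, $y_1$ and $y_2$,
$$\begin{aligned}\operatorname{dist}(X,V_O^{j+1})^2+\operatorname{dist}(X,V_{I\cup J}^{j+1})^2&\le\|\Gamma X\|^2+\|\Gamma(X-y_1-y_2)\|^2\\&=\|\Gamma(X-y_1)\|^2+\|\Gamma(X-y_2)\|^2+2\langle\Gamma y_1,\Gamma y_2\rangle\\&\le\operatorname{dist}(X,V_I^j)^2+\operatorname{dist}(X,V_J^j)^2+32B_j^2\|P_1\Gamma P_2\|_F.\end{aligned}$$
Exponentiating and using (6), we obtain
$$\mathbb E\big(q_I^jq_J^j-q_{I\cup J}^{j+1}\,q_{I\cap J}^{j+1}\big)_+\le s_j/L+32B_j^2s_j^{1/2}L^{-1/4}.$$
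Choose the $L_{j+1}$ successively so that this is at most $\eta/2$.

**Choice of level.** The sum $\sum_I\mathbb Eq_I^j$ is nondecreasing in $j$ and at most $|\mathcal I|$. So for some $j<j_*$, it grows by at most $\eta/4$ from level $j$ to level $j+1$. Replacing $j+1$ by $j$ in the last display then costs at most $\eta/2$. Use that level. The radius $B_j$ takes one of finitely many values, and in the statement and below we write $B$ for it and use only the bound $B\le B_{j_*}$. Take $s=s_{j_*}$. ∎

From now on, $\mathcal B$ is obtained from $\mathcal P$ by replacing each session with a chain of $T$ *blocks*. For a block or a session $a$, let $a^-$ be the ideal of blocks strictly before $a$, and let $a^+$ be $a^-$ together with $a$.

**Lemma C.5.** *For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and $\mathcal B$, with the following property. If $q:\mathcal I\to[0,1]$ is nondecreasing and $q_Iq_J\le q_{I\cup J}q_{I\cap J}+\delta'$ for all $I,J$, then some $p$ satisfies*
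$$q_{v^+}-q_{v^-}\le w_v(p)+\delta\qquad\text{for all }v\in\mathcal P.$$

*Proof.* By compactness of $[0,1]^{\mathcal I}$, it suffices to treat $\delta=\delta'=0$. Put $p_v=1-q_{v^-}/q_{v^+}$, or $p_v=0$ if $q_{v^+}=0$. Then $q_{v^+}-q_{v^-}=p_vq_{v^+}$.

Start from $I=v^+$ and add the sessions $v'\not\preceq v$ one at a time, in a linear extension of their order. Just before $v'$ is added, $I\cap v'^+=v'^-$. Hence $q_I\le(1-p_{v'})q_{I\cup v'^+}$, by the hypothesis if $q_{v'^+}>0$ and by monotonicity otherwise. Chaining these inequalities gives $q_{v^+}\le\prod_{v'\not\preceq v}(1-p_{v'})$. ∎

### C.4 A General Upper Bound

**Proposition C.6.** *Fix $\mathcal P$ and $\varepsilon>0$. The following holds for all $n\ge n_0(\mathcal P,\varepsilon)$ and all $d$. Replace each session by a chain of $n$ slots $t$, carrying i.i.d. standard normal variables $z_t$. Let $u_t\in\mathcal H$ be a function of the variables in the slots strictly before $t$, and suppose $\sum_{t\in v}u_t\otimes u_t\preceq\mathbf I$ for every $v$. Then for every $X=X(z)$ there is a random subspace $V$ such that*
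$$\mathbb E\sum_tz_t\langle u_t,\phi(X)\rangle\le\mathbb E\,\Phi(m)+\varepsilon\sqrt n,\qquad m_v\triangleq\sum_{t\in v}\|\Pi_1^Vu_t\|^2.$$

*Proof.* Here $C$ denotes constants that depend only on $\mathcal P$. Let $n\ge T$, and split each session into $T$ consecutive blocks of at most $\bar n=\lceil n/T\rceil$ slots. Put $\xi_b=\sum_{t\in b}z_tu_t$. The hypothesis gives $\|\xi_b\|^2\le\sum_{t\in b}z_t^2$, so
$$\mathbb E\|\xi_b\|^2\le\bar n,\qquad\mathbb E\|\xi_b\|^4\le3\bar n^2,\qquad\mathbb E\max_b\|\xi_b\|\le CT^{-1/4}\sqrt n.\tag{7}$$
It also gives, for every subspace $\mathcal A\subseteq\mathcal H$,
$$\sum_{t\in b}\|P_{\mathcal A}u_t\|^2\le\dim\mathcal A.\tag{8}$$

Apply Lemma C.4 with some $\eta\le1$, and put $V=V_{\mathcal B}$. Since $\xi_b$ is $\mathcal F_{b^+}$-measurable, property (a) gives
$$\sum_b\mathbb E\langle\xi_b,\phi(X)\rangle\le\sum_b\mathbb E\langle\xi_b,\psi_{b^+}\rangle+C\sqrt{T\eta n}.\tag{9}$$

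**One block.** Abbreviate the indices $b^\pm$ to $\pm$. Choose an $\mathcal F_-$-measurable $\eta$-net $\mathcal N$ of $\{a\in V_-:\operatorname{dist}(a,\Lambda_-)\le B\}$. It needs at most $s(1+2B/\eta)^s$ points, which is bounded by a constant $s'$ depending only on $\eta$ and $\mathcal B$. Define the $\mathcal F_-$-measurable spaces
$$\mathcal A_b=\operatorname{span}\{\phi(a):a\in\mathcal N\},\qquad\mathcal S_b=\operatorname{span}\{\partial_y\phi(a):a\in\mathcal N,\ y\perp V_-\}.$$
We claim that, on every sample path,
$$\langle\xi_b,\psi_+\rangle\le\|P_{\mathcal A_b}\xi_b\|+\|P_{\mathcal S_b}\xi_b\|\sqrt{q_+-q_-}+\|\xi_b\|\big(2\sqrt{q_+}-2\sqrt{q_-}+\eta\big).\tag{10}$$

If $\chi_-=0$, then $q_-=0$ and the last term suffices. Otherwise, write $P_{V_+}X=a+y$ with $a\in V_-$ and $y\perp V_-$, and put $\Delta=\|y\|^2$. Then $\psi_+=\sqrt{q_+}\,\phi(a+y)$ and $q_-=q_+e^{-\Delta}$. The point $a$ is within $B$ of $\Lambda_-$, so moving it to the net changes $\psi_+$ by at most $\eta$.

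Split the resulting vector using $\Pi_0^{V_-}$, $\Pi_1^{V_-}$ and $\sum_{j\ge2}\Pi_j^{V_-}$. By (4) and (5):

- The first part lies in $\mathcal A_b$ and has norm at most $1$.
- The second lies in $\mathcal S_b$ and has squared norm $q_+\Delta e^{-\Delta}\le q_+-q_-$.
- The third has squared norm $q_+(1-e^{-\Delta}-\Delta e^{-\Delta})\le q_+(1-e^{-\Delta})^2\le4(\sqrt{q_+}-\sqrt{q_-})^2$.

This proves (10).

**The lower order terms.** By orthogonality of martingale increments and (8), $\mathbb E\|P_{\mathcal A_b}\xi_b\|^2\le s'$. The differences $\sqrt{q_+}-\sqrt{q_-}$ are nonnegative and sum to at most $1$ in each session. So by (7), the last terms of (10) contribute at most $C(T^{-1/4}+\sqrt{T\eta})\sqrt n$ in total expectation.

**The main term.** Split each direction $y\perp V_-$ into its parts in $V^\perp$ and in $V$. This writes $\mathcal S_b$ as the orthogonal sum of two spaces. One lies in the range of $\Pi_1^V$. The other lies in the range of $\Pi_0^V$ and has dimension at most $ss'$. By (8),
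$$\sum_{b\in v}\|P_{\mathcal S_b}\xi_b\|^2\le m_v+Tss'+|M_v|,\qquad M_v\triangleq\sum_{b\in v}\Big(\|P_{\mathcal S_b}\xi_b\|^2-\sum_{t\in b}\|P_{\mathcal S_b}u_t\|^2\Big).$$
The summands of $M_v$ are martingale differences with second moments at most $4\bar n^2$. Hence $\mathbb E\sqrt{|M_v|}\le CT^{-1/4}\sqrt n$.

Apply Cauchy–Schwarz over the blocks of each session, and combine with (9) and (10):
$$\mathbb E\sum_tz_t\langle u_t,\phi(X)\rangle\le\mathbb E\sum_v\sqrt{m_v(q_{v^+}-q_{v^-})}+C\big(T^{-1/4}+\sqrt{T\eta}\big)\sqrt n+C',$$
where $C'$ depends only on $\mathcal P$, $T$ and $\eta$.

By property (b) and Markov's inequality, the hypothesis of Lemma C.5 fails with probability at most $|\mathcal I|^2\eta/\delta'$. Since $m_v\le n$, the first term on the right is at most
$$\mathbb E\,\Phi(m)+C\big(\sqrt\delta+|\mathcal I|^2\eta/\delta'\big)\sqrt n.$$
Choose $T$ large, then $\delta$ small, then $\eta$ small, and finally $n$ large. ∎

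### C.5 Proof of Theorem 2

**Upper Bounds.** Fix the random seed. Pad every session to $n$ slots with idle slots, and run the slots in a linear extension of their order. The $f_i$ are independent and the queries depend only on past observations. So the posterior of $f_i$ is always the usual GP posterior given the data of client $i$.

For a query $x_t$ with answer $y_t$, define recursively
$$u_t=\frac{\Sigma_t\phi(x_t)}{\tau_t},\qquad z_t=\frac{y_t-\sum_{t'}z_{t'}\langle u_{t'},\phi(x_t)\rangle}{\tau_t},$$
where
$$\Sigma_t=\mathbf I-\sum_{t'}u_{t'}\otimes u_{t'},\qquad\tau_t^2=\langle\phi(x_t),\Sigma_t\phi(x_t)\rangle+\sigma^2.$$
The sums run over the earlier slots of the same client. If the slot is idle or $\tau_t=0$, put $u_t=0$ and draw $z_t$ as a new standard normal variable.

These are the standard Gaussian updates. The $z_t$ are i.i.d. standard normal, each covariance operator $\Sigma_t$ (including the final one) is positive semidefinite, and the final posterior mean of $NF$ is $\sum_tz_t\langle u_t,\phi(\cdot)\rangle$. Each client's sessions form a chain, so by induction $u_t$ depends only on the variables strictly before $t$ in the partial order. Proposition C.6, applied to $-u_t$, gives
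$$N\,\mathbb E[-F(X)]\le\mathbb E\,\Phi(m)+\varepsilon\sqrt n.$$

Since $\|u_t\|^2\le1/(1+\sigma^2)$, a session with at most $n_v$ queries has $m_v\le n_v/(1+\sigma^2)$. This proves the upper bound in (ii).

For $\sigma>0$, let $\Psi$ have the features of client $i$'s queries as its columns. The sum of $u_t\otimes u_t$ over that client's slots is $\Psi(\mathbf K+\sigma^2\mathbf I)^{-1}\Psi^*$. Lemma C.2 holds for every subspace, so on every sample path
$$\sum_{v\in\mathcal P_i}m_v=\operatorname{tr}\big[\mathbf K_1(\mathbf K+\sigma^2\mathbf I)^{-1}\big]\le c_\sigma n.$$
For $\sigma=0$ the same bound follows from $\|u_t\|\le1$. Now (2) proves the upper bound in (i).

For (iii), place all $Nn$ queries in a single session and apply Proposition C.6 to $-u_t/\sqrt N$. Its hypothesis holds, $\Phi(m)=\sqrt m$, and $m\le c_\sigma n$. Hence $\sqrt N\,\mathbb E[-F(X)]\le\sqrt{c_\sigma n}+\varepsilon\sqrt{Nn}$.

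**Lower Bounds.** Let $\delta$ be the common value of $\delta_b$ in session $v$. Summing a geometric series in (3) gives
$$\sum_{b\in v}\omega_b=\frac{\delta}{e^\delta-1}\,w_v(p),$$
where the fraction is read as $1$ at $\delta=0$. So Lemma C.3 gives, for fixed $T$,
$$N\,\mathbb E[-F(X)]\ge\sum_v\sqrt{c(\lambda)\,n_v\sum_{b\in v}\omega_b}-O\big(\sqrt{\ln n}\big).$$
Take a maximizer $p$ for $\Phi((n_v)_v)$, cap its entries at $1-\varepsilon'$, and take $T$ large. Use $\lambda^2=1-c_\sigma$ if $\sigma>0$, and a small $\lambda$ if $\sigma=0$. Since $\sqrt{w_v}$ is uniformly continuous, for small $\varepsilon'$ and large $n$ the right side is at least $\sqrt{c_\sigma}\,\Phi((n_v)_v)-\varepsilon\sqrt n$, uniformly in the $n_v$. This proves (ii). For (i), take the $n_v$ to be a maximizer in (2), rounded down. ∎

## Appendix D Proofs for the Examples

*Proof of Corollary 1.* The $w_v$ are probabilities of disjoint events. So Cauchy–Schwarz gives $A\le1$, with equality exactly when some $p$ gives every client total weight $1/N$. If a chain $v_1\prec\dots\prec v_N$ meets every client, this is achieved by $p_{v_j}=1/j$ and $p=0$ elsewhere.

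Conversely, suppose equality holds. Then the marked set almost surely has a greatest element. Suppose that $v$ and $v'$ are incomparable and $w_v,w_{v'}>0$. Every session in $S=\{v'':p_{v''}=1\}$ lies below both. The marked set equals $S\cup\{v,v'\}$ with positive probability, and this set has no greatest element, which is a contradiction. So the sessions of positive weight form a chain, and it meets every client. ∎

*Proof of Corollary 3.* By Theorem 2(ii) and Cauchy–Schwarz over the $n_r$, the optimal gain is $(\sqrt{\alpha_R}+o(1))\sqrt{n/N}$, where
$$\alpha_R=\frac1N\max_p\sum_r\Big(\sum_i\sqrt{w_{r,i}(p)}\Big)^2.$$
Write $p_{R,i}=\sin^2\vartheta_i$ with $\vartheta_i\in[0,\pi/2]$. Then $\sqrt{N\alpha_R}$ is the maximum, over these angles and over unit vectors $(\beta_1,\beta_2)\ge0$, of
$$\beta_1\sqrt{N\alpha_{R-1}}\prod_i\cos\vartheta_i+\beta_2\sum_i\sin\vartheta_i\prod_{j\ne i}\cos\vartheta_j.$$
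As a function of any two angles, this is a nonnegative combination of $\cos\vartheta_1\cos\vartheta_2$ and $\sin(\vartheta_1+\vartheta_2)$. Replacing both angles by their mean does not decrease it. So a maximizer with least $\sum_i\vartheta_i^2$ has equal angles, and
$$\alpha_R=\max_{p\in[0,1]}\big[\alpha_{R-1}(1-p)^N+Np(1-p)^{N-1}\big].$$
The maximum is at $1-p=(N-1)/(N-\alpha_{R-1})$, which gives $\alpha_R=a_{N,R}$. For $N=2$, induction gives $a_{2,R}=R/(R+1)$ and $w_{r,i}=r/(R+1)^2$, so $n_r\propto r$.

The gap $\gamma_R=1-a_{N,R}$ decreases to $0$ and satisfies
$$\gamma_{R+1}=\gamma_R-\frac N{2(N-1)}\gamma_R^2+O(\gamma_R^3).$$
Hence $1/\gamma_{R+1}-1/\gamma_R\to N/(2(N-1))$, which gives the asymptotics. ∎

*Proof of Corollary 2.* Part (i) follows from $A_{N,1}=\alpha_1$ and Corollary 1.

For (ii), the symmetric maximizer above gives $A_{N,R}\ge a_{N,R}$. The inequality $(1+y/j)^{-j}\ge e^{-y}$ and induction give $a_{N,R}\ge a_R$. The asymptotics of $1-a_R$ follow as in the previous proof. For $a\le1$, the maximum of $e^{-\Delta}(a+\Delta)$ is $e^{a-1}$, at $\Delta=1-a$. By induction,
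$$a_R=\max_{\Delta_1,\dots,\Delta_R\ge0}\ \sum_r\Delta_r\exp\Big(-\sum_{r'\ge r}\Delta_{r'}\Big),\tag{11}$$
with the maximum at $\Delta_r=1-a_{r-1}$.

To bound $A_{N,R}$ from above, fix $p$ and $\tau\in(0,1/2)$. Call a session *heavy* if $p_v>\tau$, and *light* otherwise. In a round with $j$ heavy sessions, their values $\sqrt{w_v}$ sum to at most $j(1-\tau)^{(j-1)/2}\le C/\tau$, for an absolute constant $C$.

Let $\Delta_r$ be the sum of $p_v$ over the light sessions of round $r$. A light session in that round has $w_v\le e^\tau p_v\exp(-\sum_{r'\ge r}\Delta_{r'})$. By (11), the light weights sum to at most $e^\tau a_R$. Subadditivity of the square root and Cauchy–Schwarz now give
$$\sqrt{A_{N,R}}\le\sqrt{e^\tau a_R}+\frac{CR}{\tau\sqrt N}.$$
Let $N\to\infty$ and then $\tau\to0$.

For (iii), let all clients query the same points. The sum of their answers, divided by $\sqrt N$, is an observation of $\sqrt NF\sim\mathcal{GP}(0,k)$ with noise variance $\sigma^2$. The server runs Algorithm 1 on this single function, with one step per round, $\delta_r=1-a_{r-1}$ and $Q_r=\lfloor n\omega_r/a_R\rfloor$. By (11), $\sum_r\omega_r=a_R$, so at most $n$ directions are used and $d\ge4n$ suffices. Lemma C.3, with $\lambda$ chosen as in Appx. C.5, gives the stated gain. ∎
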